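\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newcommand{\diag}{{\rm diag}}
\newcommand{\one}{\mathbf{1}}
\newtheorem{Def}{Definition}
\newtheorem{Thm}{Theorem}
\newtheorem{Asu}{Assumption}
\newtheorem{Lem}{Lemma}
\newtheorem{Rem}{Remark}
\newtheorem{Step}{Step}
\newtheorem{Prm}{Problem}

\begin{document}

\title{Distributed Nash Equilibria for Leader-based Consensus of Nonlinear Multi-agent Differential Games via Short Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, exact Nash equilibria of the leader-based consensus game are constructed in which every agent measures only its own state and those of its neighbors. The performance indexes are the usual quadratic ones, with positive definite weights on the neighbors' inputs. The agents are smooth and control-affine with full-rank input matrices, the leader is bounded, and the initial state ranges over a given compact set. If the digraph is strongly connected and at least two nodes are pinned, then every smooth centralized feedback that achieves exponential consensus is reproduced, to any accuracy, by such an equilibrium. The strategies are designed offline from the model and use a common clock and an arbitrarily short memory. In particular, they approach the centralized optimal cost whenever a feedback of this kind attains it. The graph condition is sharp: on every other weakly connected digraph, distributed equilibria cannot approach the optimum even for scalar linear agents. Memory is needed in general: for single integrators on a strongly connected digraph without cycles shorter than four, no smooth, exponentially stabilizing, memoryless distributed feedback is a Nash equilibrium. Finally, under the same graph condition and for identical linear agents without fixed modes, the standard consensus protocol is itself an equilibrium outcome for almost all stabilizing coupling gains.
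\end{abstract}

\begin{IEEEkeywords}
Differential graphical game, Distributed Nash equilibrium, Optimal consensus, Nonlinear multi-agent system, Memory strategy.
\end{IEEEkeywords}

\section{Introduction}
A consensus protocol should bring a network of agents to agreement by local measurements, and it should do so at low cost. The design of optimal protocols was raised as an open problem by Ren et al. \cite{Ren}. Since the cost of an agent depends on the actions of its neighbors, the problem is naturally posed as a game.

Differential graphical games were introduced for this purpose in \cite{Vam}. Zhang et al. \cite{Zhang} extended them to nonlinear agents on strongly connected digraphs, and proposed fuzzy adaptive dynamic programming to solve the coupled Hamilton-Jacobi (HJ) equations. The goal of these works is a control that is distributed, reaches consensus and is a Nash equilibrium. They assume that the value function of each agent depends only on its local consensus error.

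However, value functions of this form do not exist in general \cite{Lopez,Liu}, and later studies have given up part of the goal. In \cite{Kam}, the value functions depend on agents beyond the immediate neighbors. In \cite{Lopez}, the Nash equilibrium is replaced by minmax strategies (see also \cite{Wang}). In \cite{Liu} and \cite{Qian}, distributed Nash solutions are obtained for linear agents after the performance indexes are modified. In \cite{Roy}, a guaranteed cost is sought instead. These results leave open whether the original game has a distributed Nash equilibrium, and how good such an equilibrium can be.

In this paper, we keep the original game and let each agent remember a short piece of its measurements. The agent measures the distance from this record to the set of records that can occur when nobody deviates. It answers a discrepancy with a narrow pulse whose area is a small multiple of that distance. The pulse creates a smaller discrepancy at the next node, and so it travels around the digraph until it reaches a neighbor of the deviator. The effect of a pulse on the state is governed by its area, while its cost is proportional to its area times its height. Therefore stability and deterrence can be tuned separately.

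Several ingredients are known. Memory strategies sustain cooperation in differential games with full state information \cite{Tol}, and continuous reactions appear in \cite{Fri}. Contagious punishment is due to Kandori \cite{Kan}, and repeated games with local monitoring are studied in \cite{RT,Nava,Folk}. The role of the second pinned node is that of nonexclusive information in \cite{PS}. Residuals detect misbehaving nodes in \cite{Pas}, and periodic probing of the plant gives near-optimal decentralized control of nonstrategic linear systems in \cite{MD}. The difficulty here is that no agent knows the initial state. A deviation can thus imitate the effect of a distant agent, the observer of a deviation may have no direct influence on the deviator, and every reaction disturbs the consensus.

The contributions, all under Assumption \ref{A1} below, are the following.
\begin{enumerate}
\item[1.] On a strongly connected digraph with at least two pinned nodes, every $C^2$ centralized feedback achieving exponential consensus is approximated by exact distributed Nash equilibria. One strategy profile serves for all initial states in a given compact set, and no weak coupling is assumed (Theorems \ref{T2} and \ref{T3}).
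\item[2.] Among weakly connected digraphs, exactly these allow distributed equilibria to approach the centralized optimum for all agents whose optimum is attained by such a feedback (Theorem \ref{T4}).
\item[3.] For single integrators on strongly connected digraphs without cycles of length two or three, no $C^2$ exponentially stabilizing distributed feedback without memory is an equilibrium, whatever the weights (Theorem \ref{T1}).
\item[4.] On the digraphs of item 1, and for identical linear agents without fixed modes, the standard protocol is exactly the outcome of an equilibrium for almost all stabilizing coupling gains (Theorem \ref{T5}).
\end{enumerate}

Section \ref{s2} formulates the problem, and Section \ref{s3} treats memoryless control. The strategies are designed in Section \ref{s4} and analyzed in Section \ref{s5}. Section \ref{s6} deals with optimality, and Section \ref{s7} with linear agents.

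\section{Preliminaries}\label{s2}
\subsection{Graph Theory}
The followers $\mathcal I=\{1,\ldots,N\}$, $N\geq2$, are the nodes of a simple weighted digraph $\mathcal G$. We have $a_{ij}>0$ if there is an edge from $j$ to $i$, and $a_{ij}=0$ otherwise. The neighbors of $i$ form the set $N_i=\{j:a_{ij}>0\}$. Node $i$ has a pinning gain $b_i\geq0$ and is pinned if $b_i>0$. Paths and cycles are directed. We assume that every node can be reached from a pinned node. Then $M=L+\diag\{b_i\}$ is nonsingular, where $L$ is the Laplacian. The following condition is central.

\smallskip
\noindent\textbf{Condition (G):} $\mathcal G$ is strongly connected and at least two nodes are pinned.

\subsection{Consensus Errors and Performance Indexes}
The followers and the leader obey
\begin{equation}\label{dyn}
\dot x_i=f(x_i)+g_i(x_i)u_i,\qquad \dot x_0=f(x_0),
\end{equation}
with $x_i\in\mathbb R^n$ and $u_i\in\mathbb R^{m_i}$. As in \cite{Zhang}, the local consensus errors and performance indexes are
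\begin{align}
e_i&=\sum_{j\in N_i}a_{ij}(x_i-x_j)+b_i(x_i-x_0),\\
J_i&=\int_0^\infty\Big(e_i^TQ_{ii}e_i+u_i^TR_{ii}u_i+\sum_{j\in N_i}u_j^TR_{ij}u_j\Big)dt.\label{cost}
\end{align}
All the weights in (\ref{cost}) are positive definite, and $\omega>0$ is the smallest eigenvalue of the matrices $R_{ij}$, $j\in N_i\cup\{i\}$. We set $J_i=\infty$ if the state escapes in finite time.

Write $z=(x_0,\ldots,x_N)$ and $\delta=(x_1-x_0,\ldots,x_N-x_0)$, so that $e=(M\otimes I_n)\delta$. The Euclidean norm is $\|\cdot\|$, and $\one_i$ is the $i$th coordinate vector.

\begin{Asu}\label{A1}
The maps $f$ and $g_i$ are $C^2$, and each $g_i(x)$ has full column rank. The leader starts in a compact set $\Omega$ that is forward invariant for $f$.
\end{Asu}

Let $Z_r=\{z:x_0\in\Omega,\ \|\delta\|\leq r\}$, and fix unit vectors $\nu_i\in\mathbb R^{m_i}$.

\begin{Def}[Admissible Feedback]\label{D1}
A $C^2$ feedback $u=\kappa(z)$ is admissible if it vanishes on $Z_0$ and, for each $r>0$, there are $c(r)\geq1$ and $\lambda(r)>0$ such that its closed loop satisfies
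\begin{equation}\label{exp}
\|\delta(t)\|\leq c(r)e^{-\lambda(r)t}\|\delta(0)\|,\qquad z(0)\in Z_r.
\end{equation}
\end{Def}

\subsection{Distributed Nash Equilibrium}
Let $S_i$ consist of $i$, its neighbors and, if $b_i>0$, the index $0$. Agent $i$ measures $y_i=(x_l)_{l\in S_i}$. A feedback is \emph{local} if each $\kappa_i$ depends only on $y_i$. A \emph{distributed strategy} determines $u_i(t)$ from $t$ and $y_i|_{[0,t]}$. Strategy profiles are required to be well posed: the closed loop has a unique maximal solution, also when any set of agents use given controls in $L^2_{\rm loc}$ instead.

\begin{Def}[Distributed Nash Equilibrium]
A profile $\gamma$ of distributed strategies is a Nash equilibrium on $Z_r$ if
$$J_i(z;\gamma)\leq J_i(z;u_i,\gamma_{-i})$$
for every initial state $z\in Z_r$, every $i\in\mathcal I$ and every $u_i\in L^2_{\rm loc}$.
\end{Def}

Since $u_i$ is arbitrary, a deviator may know the whole state. The other agents react to it through their strategies. Let $J^*(z)$ be the infimum of $\sum_iJ_i$ over all controls, with no restriction on information.

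\begin{Prm}\label{P1}
Given $r,\varepsilon>0$, find a distributed Nash equilibrium on $Z_r$ such that $\delta(t)\to0$ and $\sum_iJ_i\leq J^*(z)+\varepsilon$ for every initial state $z\in Z_r$.
\end{Prm}

\section{Memoryless Coordination Control}\label{s3}
We first explain why memory is introduced.

\begin{Rem}
The coupled HJ equations of \cite{Vam,Zhang} ask for positive definite $C^1$ functions $V_i(e_i)$ such that $-\dot V_i$ equals the integrand of (\ref{cost}) when $u_j=-\frac12M_{jj}R_{jj}^{-1}g_j^T\nabla V_j$ for all $j$. Under Assumption \ref{A1} they have no solution once $\mathcal G$ has an edge (compare \cite{Lopez,Liu}). Indeed, let $j\in N_i$, let $e_j=\xi$, and let all other errors vanish. Since $\nabla V_i(0)=0$, equation $i$ forces $u_j=0$. Hence $V_j$ is constant along the nonvanishing vector field $\xi\mapsto g_j(x_0+(M^{-1})_{jj}\xi)\nu_j$, and cannot be positive definite.
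\end{Rem}

The next theorem makes no assumption on the value functions.

\begin{Thm}\label{T1}
Let $\dot x_i=u_i\in\mathbb R$, and let $\mathcal G$ be strongly connected with no cycle of length two or three. Then no admissible local feedback is a Nash equilibrium on any $Z_r$, $r>0$.
\end{Thm}
\begin{IEEEproof}
Suppose $\kappa$ is one, and let $u=-K\delta$ be its linearization at a point of $Z_0$. Then $-K$ is Hurwitz, and $K_{jl}=0$ unless $l\in N_j\cup\{j\}$. Fix $i$ and let $P\geq0$ solve
\begin{equation}\label{lyap}
K^TP+PK=H:=Q_{ii}M^T\one_i\one_i^TM+\sum_{j\in N_i\cup\{i\}}R_{ij}K^T\one_j\one_j^TK.
\end{equation}
Take the initial error $\eta\delta(0)$ and the deviation $u_i=\kappa_i+\eta w$, with $w$ bounded and compactly supported. Divide the Nash inequality by $\eta^2$ and let $\eta\to0$. Along $\dot\delta=-K\delta+\one_iw$ this gives
$$\int_0^\infty\big(2w\,\one_i^T(P-R_{ii}K)\delta+R_{ii}w^2\big)dt\geq0.$$
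As $w$ and $\delta(0)$ are arbitrary, $\one_i^TP=R_{ii}\one_i^TK$.

Put $v=K\one_i-K_{ii}\one_i$. The vectors $v$ and $Kv$ are supported on the ends of walks of length one or two from $i$. Since there is no short cycle, they vanish on $N_i\cup\{i\}$. Thus $Hv=0$ and $\one_i^TKv=\one_i^TK^2v=0$. Multiplying (\ref{lyap}) by $\one_i^T$ and $v$ gives $v^TPv=0$, so $Pv=0$. Row $i$ of (\ref{lyap}) now reduces to $R_{ii}\one_i^TK^2=Q_{ii}M_{ii}\one_i^TM$. This holds for every $i$, so $K^2=DM$ with $D$ diagonal and positive.

Moreover, $v^TPv=0$ implies $\one_i^TKe^{-Kt}v\equiv0$. Hence $\one_i^TK^mv=0$, that is, $(K^{m+1})_{ii}=K_{ii}(K^m)_{ii}$, for all $m\geq0$. Therefore $((DM)^m)_{ii}=((DM)_{ii})^m$. But if $m$ is the length of a shortest cycle through $i$, the difference of the two sides is a nonempty sum of nonzero terms of sign $(-1)^m$. This is a contradiction.
\end{IEEEproof}

\section{Coordination Control with Short Memory}\label{s4}
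Time is divided into periods of length $h$. From now on, $C$ denotes constants independent of $h$, and $C_h$ denotes constants that may depend on $h$. The supremum norm over one period is $\|\cdot\|_\infty$.

\subsection{Transparent Protocols}
A \emph{protocol} is a set of rules $u_j(t)=\mu_j(t,y_j|_{[0,t]})$, $0\leq t<h$, measurable in $t$ and restarted in every period. Its \emph{nominal} state and control from the initial state $z$ are $z^\circ(t;z)$ and $u^\circ(t;z)$. Let $\Phi z=z^\circ(h;z)$, and let $\ell_i(z)$ be the nominal cost of agent $i$ over one period. For a rate $\lambda>0$, put
$$V_i(z)=\sum_{k\geq0}\ell_i(\Phi^kz),\qquad W(z)=\sup_{k\geq0}e^{\lambda kh}\|\delta(\Phi^kz)\|.$$
Then
\begin{equation}\label{bell}
V_i(z)=\ell_i(z)+V_i(\Phi z),\qquad \|\delta\|\leq W(z),\qquad W(\Phi z)\leq e^{-\lambda h}W(z).
\end{equation}

\begin{Def}[Transparent Protocol]
A family of protocols indexed by $h$ is transparent on $Z_r$ if there are $\bar r\geq r+2$ and $\lambda>0$ such that the following hold for all small $h$.
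\begin{enumerate}
\item[(P1)] Each $\mu_j$ is bounded by $C$ and is $C_h$-Lipschitz in the measured path for $\|\cdot\|_\infty$. For $z\in Z_{\bar r}$, the total variation of $u^\circ(\cdot;z)$ over a period is at most $C_h$.
\item[(P2)] On $Z_{\bar r}$, the functions $V_i$ and $W$ are finite and $C$-Lipschitz in $\delta$ for fixed $x_0$. They vanish on $Z_0$, and $W\leq\bar r-2$ on $Z_r$.
\item[(P3)] For all $j\in\mathcal I$ and $z,z'\in Z_{\bar r}$, we have $\|z-z'\|\leq C_h\|x_j^\circ(\cdot;z)-x_j^\circ(\cdot;z')\|_\infty$.
\end{enumerate}
\end{Def}

By (P1) and Gronwall's inequality, nominal motions from $Z_{\bar r}$ have speed at most $C$ over a period, and are $C_h$-Lipschitz in $z$. Property (P3) says that the nominal motion of any one follower reveals the whole initial state.

Let $\kappa$ be admissible and $\mathcal G$ strongly connected. We associate two protocols with $\kappa$. In both, measured states are first projected onto a large closed ball $\mathcal B$, which is specified in the Appendix.

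\textbf{Static protocol:} If $\kappa$ is local, agent $j$ applies $\kappa_j(y_j(t))$.

\textbf{Relay protocol:} Agent $j$ keeps a table $T_j\in\mathbb R^{Nn}$. Initially, block $j$ is $e_j(0)$ and the other blocks are zero. The period begins with $N$ rounds, each of $Nn$ slots of length $h^2$. In slot $q$ of a round, agent $j$ applies $u_j=T_j^{(q)}\nu_j$, where $T_j^{(q)}$ is the $q$th entry of its table. An agent that measures $x_j$ over this slot $[t,t+h^2]$ forms
$$\psi=h^{-2}\int_t^{t+h^2}g_j(x_j)\nu_j\,ds,\qquad \xi=h^{-2}\Big(x_j(t+h^2)-x_j(t)-\int_t^{t+h^2}f(x_j)\,ds\Big).$$
It reads the entry as $\psi^T\xi/\max\{\|\psi\|^2,\underline g^2\}$, where $2\underline g=\min_j\min_{\mathcal B}\|g_j\nu_j\|$, and clips the result to a large fixed interval.

For each node $l$, fix a spanning tree rooted at $l$. After each round, every agent $j\neq l$ copies block $l$ from its parent in that tree. After the last round, agent $j$ computes the state $\hat z_j$ that has error vector $T_j$ and $j$th component $x_j(0)$. It holds $u_j=\kappa_j(\hat z_j)$ until the period ends.

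\begin{Lem}\label{L1}
Let Assumption \ref{A1} hold, let $\mathcal G$ be strongly connected, let $\kappa$ be admissible, and let $r>0$. If $\kappa$ is local, its static protocol satisfies (P1) and (P2). The relay protocol is transparent on $Z_r$. For $z\in Z_r$, it approximates the trajectory $z^\kappa$ and the costs $J_i^\kappa$ of $\kappa$:
\begin{equation}\label{approx}
\|z^\circ(t;z)-z^\kappa(t;z)\|\leq Che^{-\lambda t}\|\delta\|,\qquad |V_i(z)-J_i^\kappa(z)|\leq Ch\|\delta\|^2.
\end{equation}
\end{Lem}
\begin{IEEEproof}
See the Appendix.
\end{IEEEproof}

\subsection{The Pulse Algorithm}
Take a transparent protocol, a gain $\alpha>0$, a height $\beta\geq1$ and a maximal area $\bar p\in(0,h]$. Agent $j$ enters period $k$ with a number $p_{j,k}\in[0,\bar p]$, starting from $p_{j,0}=0$.

\begin{Step}(Control)
Apply $\mu_j$, except during the last $p_{j,k}/\beta$ time units of the period. During that time apply $u_j=\beta\nu_j$.
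\end{Step}
\begin{Step}(Residual)
At the end of the period, compute
\begin{equation}\label{res}
\rho_{j,k}=\min_{\zeta\in Z_{\bar r}}\|y_j(kh+\cdot)-y_j^\circ(\cdot;\zeta)\|_\infty .
\end{equation}
\end{Step}
\begin{Step}(Update)
Set $p_{j,k+1}=\min\{\alpha\rho_{j,k},\bar p\}$.
\end{Step}

These strategies use only the last $2h$ time units of $y_j$. They are well posed by (P1) and Picard iteration. On each period they are Lipschitz from the supremum norm of the measurements to the $L^1$ norm of the control.

\section{Stability and Nash Equilibrium Analysis}\label{s5}
In the next three lemmas, Assumption \ref{A1} and Condition (G) hold, $h$ is small, and $\beta$ is large depending on $h$. Their constants do not depend on $\alpha$, $\beta$ or $\bar p$. Each lemma concerns one period, shifted to $[0,h]$, that starts at $z\in Z_{\bar r-1}$. We omit the index $k$.

\begin{Lem}\label{L2}
Suppose that all agents follow the algorithm, with continuous measurement errors bounded by $\sigma$, and let $p=\max_jp_j$. Then, with $C_1$ independent of $h$,
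$$\|z(\cdot)-z^\circ(\cdot;z)\|_\infty\leq C_1p+C_h\sigma.$$
\end{Lem}
\begin{IEEEproof}
The controls have $L^1$ norm at most $Ch$, so the state stays in $Z_{\bar r}$. Up to time $h-p/\beta$ there is no pulse, and Gronwall's inequality bounds the difference by $C_h\sigma$. In the remaining time the pulses change the controls by at most $Cp$ in $L^1$. The Gronwall factor over that time is $\exp(C_hp/\beta)\leq2$.
\end{IEEEproof}

Now fix a deviator $i$, and let the other agents follow the algorithm with exact measurements. By (P2), $V_i\leq\bar V$ on $Z_{\bar r}$, with $\bar V$ independent of $h$. Call the period \emph{moderate} if $\omega\int_0^h\|u_i\|^2dt\leq\bar V$. In a moderate period the state moves by at most $C\sqrt h$, so it stays in $Z_{\bar r}$. Put $\rho=\max_{j\neq i}\rho_j$.

\begin{Lem}\label{L3}
There is $c_0>0$, independent of $h$, such that in a moderate period:
\begin{enumerate}
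\item[(a)] $\rho_l\geq c_0p_j$ whenever $j,l\in\mathcal I\setminus\{i\}$ and $j\in S_l$;
\item[(b)] $\|z(\cdot)-z^\circ(\cdot;z)\|_\infty\leq C_h\rho$.
\end{enumerate}
\end{Lem}
\begin{IEEEproof}
(a) Let $4c_0$ be the minimum of the norms $\|g_j\nu_j\|$ on $Z_{\bar r}$. The pulse lasts $s=p_j/\beta$, and during it $x_j$ moves by at most $Cp_j$. Therefore
$$\|x_j(h)-x_j(h-s)\|\geq4c_0p_j-Cp_j^2-Cs.$$
Every nominal motion moves by at most $Cs$ in that time. Hence $2\rho_l\geq p_j(4c_0-Ch-C/\beta)\geq2c_0p_j$.

(b) For $j\neq i$, let $\zeta_j$ attain the minimum in (\ref{res}). Call two agents $j,j'\neq i$ linked if $S_j\cap S_{j'}$ contains a follower $l$. In that case $\|x_l^\circ(\cdot;\zeta_j)-x_l^\circ(\cdot;\zeta_{j'})\|_\infty\leq2\rho$, and (P3) gives $\|\zeta_j-\zeta_{j'}\|\leq C_h\rho$.

All agents that have $i$ as a neighbor are linked to one another. Any other agent $j\neq i$ is reached from one of them by a path avoiding $i$, and consecutive nodes of a path are linked. So all the $\zeta_j$ lie within $C_h\rho$ of each other.

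By Condition (G), every index $l\in\{0,\ldots,N\}$ belongs to $S_j$ for some $j\neq i$. Evaluation at time $0$ shows that component $l$ of this $\zeta_j$ is within $\rho$ of $x_l(0)$. Hence $\|\zeta_j-z\|\leq C_h\rho$ for all $j\neq i$. Finally, for $l\in S_j$,
$$\|x_l-x_l^\circ(\cdot;z)\|_\infty\leq\rho+\|x_l^\circ(\cdot;\zeta_j)-x_l^\circ(\cdot;z)\|_\infty\leq C_h\rho,$$
which proves (b).
\end{IEEEproof}

To cover deviations that drive the state far away, we cut off $V_i$. Let $\chi$ equal $1$ on $(-\infty,\bar r-2]$ and $0$ on $[\bar r-1,\infty)$, and be linear in between. On $Z_{\bar r}$ put
$$U=\chi(W)(V_i+1)-1.$$
Then $U$ is $C$-Lipschitz in $\delta$, $U\leq V_i$, and $U=V_i$ on $Z_r$. Since $\chi$ is nonincreasing, (\ref{bell}) gives
\begin{equation}\label{sub}
U(z)\leq\ell_i(z)+U(\Phi z),\qquad z\in Z_{\bar r-1}.
\end{equation}

\begin{Lem}\label{L4}
Let $\tilde\ell$ be the cost actually paid by agent $i$ in a moderate period, and let $m=\max_{j\in N_i}p_j$. There are $C_2$, independent of $h$, and $C_{3,h}$ such that
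\begin{equation}\label{gain}
U(z)-U(z(h))-\tilde\ell\leq\min\{C_2h,\,C_{3,h}\rho\}-\omega\beta m.
\end{equation}
\end{Lem}
\begin{IEEEproof}
The states $z(h)$ and $\Phi z$ have the same leader component. By (\ref{sub}), the left side of (\ref{gain}) is at most
\begin{equation}\label{g2}
\ell_i(z)-\tilde\ell+C\|z(h)-\Phi z\|.
\end{equation}
The pulse of a neighbor $j$ costs agent $i$ at least $\omega\beta^2(p_j/\beta)=\omega\beta p_j$. Also $\ell_i(z)\leq Ch$ and $\|z(h)-\Phi z\|\leq Ch+C\int_0^h\|u_i\|dt$. So (\ref{g2}) is at most
$$Ch+\int_0^h\big(C\|u_i\|-\omega\|u_i\|^2\big)dt-\omega\beta m\leq C_2h-\omega\beta m.$$

For the other bound we use Lemma \ref{L3}(b). The last term of (\ref{g2}) is at most $C_h\rho$, and so is the difference of the two error costs. Outside its pulse, a neighbor $j$ has $\|u_j-u_j^\circ\|\leq C_h\rho$ by (P1). During the pulse, the nominal cost of $u_j^\circ$ is at most $Cp_j/\beta\leq C\rho$, by Lemma \ref{L3}(a) with $l=j$. Thus the neighbors' inputs contribute at most $C_h\rho-\omega\beta m$ to (\ref{g2}).

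It remains to treat $u_i$. By convexity,
$$u_i^{\circ T}R_{ii}u_i^\circ-u_i^TR_{ii}u_i\leq-2u_i^{\circ T}R_{ii}(u_i-u_i^\circ).$$
With $\Delta=x_i-x_i^\circ$ and $g_i^+=(g_i^Tg_i)^{-1}g_i^T$, equation (\ref{dyn}) gives
$$u_i-u_i^\circ=g_i^+(x_i^\circ)\big[\dot\Delta-f(x_i)+f(x_i^\circ)-(g_i(x_i)-g_i(x_i^\circ))u_i\big].$$
The row vector $u_i^{\circ T}R_{ii}g_i^+(x_i^\circ)$ is bounded and has variation at most $C_h$. After integration by parts, the term with $\dot\Delta$ contributes at most $C_h\|\Delta\|_\infty$. The other terms contribute at most $C\|\Delta\|_\infty$, because $\int_0^h\|u_i\|dt\leq C$. Since $\|\Delta\|_\infty\leq C_h\rho$, the proof is complete.
\end{IEEEproof}

\begin{Thm}\label{T2}
Let Assumption \ref{A1} and Condition (G) hold, and let the protocol be transparent on $Z_r$. For every small $h$, the parameters $\alpha,\beta,\bar p$ can be chosen so that the following hold for all initial states $z\in Z_r$.
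\begin{enumerate}
\item[(I)] The pulse algorithm is a distributed Nash equilibrium on $Z_r$. Its outcome is the nominal motion, and $J_i=V_i(z)$.
\item[(II)] If it starts from arbitrary values $p_{j,0}\in[0,\bar p]$, no agent can lower its cost by more than $Ch$.
\item[(III)] For arbitrary $p_{j,0}\in[0,\bar p]$ and continuous measurement errors bounded by a sufficiently small $\sigma\geq0$ (depending on $h$), we have $\|\delta(t)\|\leq C_h(e^{-\lambda t}+\sigma)$.
\end{enumerate}
\end{Thm}
\begin{IEEEproof}
Choose, independently of $h$,
$$\alpha=\frac1{2C_1},\qquad \vartheta=\min\{1,\alpha c_0\},\qquad \eta=\frac\omega2\Big(\frac\vartheta2\Big)^N,\qquad \Gamma=\frac{C_2}{\eta}.$$
Take $h$ small enough for the lemmas and for $\omega\Gamma h\leq1$. Then take $\beta\geq\max\{1,\Gamma,C_{3,h}/(\eta\alpha)\}$ large enough for the lemmas, and set $\bar p=\Gamma h/\beta\leq h$. Write $z_k=z(kh)$.

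\emph{Stability.} Let all agents follow the algorithm, and put $p_k=\max_jp_{j,k}$. As long as $W(z_k)\leq\bar r-1$, Lemma \ref{L2} and (\ref{bell}) give
$$p_{k+1}\leq\tfrac12p_k+C_h\sigma,\qquad W(z_{k+1})\leq e^{-\lambda h}W(z_k)+Cp_k+C_h\sigma.$$
Hence $p_k\leq2^{-k}\bar p+C_h\sigma$ and $W(z_k)\leq e^{-\lambda kh}(\bar r-2+Ch)+C_h\sigma$. For small $h$ and $\sigma$ the last bound is below $\bar r-1$, so these estimates hold for all $k$. Nominal motions from $Z_0$ stay in $Z_0$, since they have zero cost. Thus Lemma \ref{L2} gives $\|\delta(t)\|\leq C_h(W(z_k)+p_k+\sigma)$ during period $k$. This proves (III).

\emph{Cost of following.} Let $\sigma=0$. If $p_0=0$, all residuals vanish and $J_i=V_i(z)$. In general, period $k$ is nominal except for its last $p_k/\beta$ time units, where the integrand of (\ref{cost}) is at most $C\beta^2$. Its cost is therefore at most
$$\ell_i(z_k)+C\beta p_k\leq V_i(z_k)-V_i(z_{k+1})+C\beta p_k.$$
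Summation gives $J_i\leq V_i(z)+C\beta\bar p=V_i(z)+C\Gamma h$.

\emph{Cost of deviating.} To prove (I) and (II), it now suffices to show that $J_i\geq V_i(z)$ for every $u_i$ and all initial values $p_{j,0}$. We may assume $J_i\leq\bar V$. Let $k^*\leq\infty$ be the first index with $W(z_{k^*})\geq\bar r-1$. Every period $k<k^*$ starts in $Z_{\bar r-1}$ and is moderate.

For $j\neq i$, let $d_j$ be the length of a shortest path from $j$ to $i$, and define
$$\Pi_k=\max_{j\neq i}\,(\vartheta/2)^{d_j}p_{j,k},\qquad m_k=\max_{j\in N_i}p_{j,k},\qquad \rho_k=\max_{j\neq i}\rho_{j,k}.$$
Let $j$ attain the maximum in $\Pi_k$. If $d_j=1$, then $\Pi_k\leq m_k$. Otherwise, let $l$ be the next node of a shortest path from $j$ to $i$. Lemma \ref{L3}(a) gives $p_{l,k+1}\geq\vartheta p_{j,k}$, and $d_l=d_j-1$, so $\Pi_{k+1}\geq2\Pi_k$. In both cases
\begin{equation}\label{prop}
\Pi_k\leq m_k+\tfrac12\Pi_{k+1}.
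\end{equation}
By the update rule and the choice of parameters,
\begin{equation}\label{det}
\tfrac12\omega\beta\Pi_{k+1}\geq\eta\min\{\Gamma h,\ \alpha\beta\rho_k\}\geq\min\{C_2h,\ C_{3,h}\rho_k\}.
\end{equation}
Put $E_k=U(z_k)+\omega\beta\Pi_k$. Inserting (\ref{prop}) and (\ref{det}) into (\ref{gain}) shows that agent $i$ pays at least $E_k-E_{k+1}$ in period $k$. Since $E_0\geq V_i(z)$, we obtain
\begin{equation}\label{tel}
J_i\geq V_i(z)-E_k\qquad\mbox{for every finite }k\leq k^*.
\end{equation}

If $k^*<\infty$, then $E_{k^*}\leq-1+\omega\Gamma h\leq0$, as required.

If $k^*=\infty$, then $\omega\beta\sum_km_k\leq J_i<\infty$. As $\Pi_k$ is bounded, iteration of (\ref{prop}) gives $\Pi_k\leq\sum_{l\geq0}2^{-l}m_{k+l}\to0$. By (\ref{det}), $\rho_k\to0$. Lemma \ref{L3}(b) yields $W(z_{k+1})\leq e^{-\lambda h}W(z_k)+C_h\rho_k$, so $W(z_k)\to0$ and $V_i(z_k)\to0$. Hence $\limsup_kE_k\leq0$, and (\ref{tel}) completes the proof.
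\end{IEEEproof}

\begin{Rem}
The algorithm is periodic, so (II) and (III) apply at every sampling instant at which the state is in $Z_r$, whatever happened before. In this sense the reactions are credible up to $Ch$, and consensus is recovered after a deviation.
\end{Rem}

\begin{Rem}
The second pinned node is used only in Lemma \ref{L3}(b), to identify the leader's state. If $\Omega$ is a single point, one pinned node is enough.
\end{Rem}

\section{Optimal Coordination Control}\label{s6}
We first apply Theorem \ref{T2} to an arbitrary centralized design.

\begin{Thm}\label{T3}
Let Assumption \ref{A1} and Condition (G) hold, let $\kappa$ be admissible, and let $r>0$. For every small $h$ there is a distributed Nash equilibrium on $Z_r$, with memory $2h$, whose outcome satisfies
$$\|z(t)-z^\kappa(t)\|\leq Che^{-\lambda t}\|\delta(0)\|,\qquad |J_i-J_i^\kappa|\leq Ch\|\delta(0)\|^2$$
for all $z(0)\in Z_r$ and $i\in\mathcal I$. Here $C$ and $\lambda>0$ do not depend on $h$. The equilibrium also has properties (II) and (III) of Theorem \ref{T2}.
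\end{Thm}
\begin{IEEEproof}
Apply Theorem \ref{T2} to the relay protocol of $\kappa$, and use Lemma \ref{L1}.
\end{IEEEproof}

We can now determine the digraphs on which selfish agents with local information can match a central planner.

\begin{Thm}\label{T4}
Let $\mathcal G$ be weakly connected.
\begin{enumerate}
\item[(I)] Suppose that Condition (G) and Assumption \ref{A1} hold, and that $J^*$ is attained by an admissible feedback. Then Problem \ref{P1} is solvable for all $r,\varepsilon>0$.
\item[(II)] Suppose that Condition (G) fails. Take the scalar agents $\dot x_i=-x_i+u_i$ with $\Omega=[-1,1]$, any weights and any $r>0$. Then Problem \ref{P1} has no solution for small $\varepsilon$, even with unlimited memory.
\end{enumerate}
\end{Thm}
\begin{IEEEproof}
Part (I) follows from Theorem \ref{T3}.

In part (II), $\dot\delta=-\delta+u$ and the total cost is $\int_0^\infty(\delta^T\mathcal Q\delta+u^T\mathcal Ru)dt$. Here $\mathcal Q=M^TQM>0$, $Q=\diag\{Q_{ii}\}$, and $\mathcal R>0$ is diagonal. The optimal control is $u^*=-\mathcal R^{-1}P\delta$, where $P>0$ solves
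\begin{equation}\label{ric}
\mathcal Q=2P+P\mathcal R^{-1}P.
\end{equation}
Suppose Problem \ref{P1} is solvable for every $\varepsilon$, and let $u^\varepsilon(z)$ be the control generated from $z$. The total cost is a continuous, strongly convex quadratic function on $L^2$. Hence $u^\varepsilon(z)\to u^*(z)$ in $L^2$ for every $z\in Z_r$.

\emph{Case 1: $\mathcal G$ is not strongly connected.} Split $\mathcal I$ into nonempty sets $\mathcal I_1,\mathcal I_2$ with no edge from $\mathcal I_2$ to $\mathcal I_1$. In the corresponding block form, $M_{12}=0$, $M_{22}$ is nonsingular, and $M_{21}\neq0$ by weak connectivity.

Let the leader and the agents of $\mathcal I_1$ start at zero. These agents never measure $\mathcal I_2$, so by well-posedness their controls are the same as for $z=0$. In the limit their optimal controls vanish, whatever the initial state of $\mathcal I_2$. Thus $P_{12}=0$, and (\ref{ric}) gives $\mathcal Q_{12}=0$. But $\mathcal Q_{12}=M_{21}^TQ_{\mathcal I_2}M_{22}\neq0$, where $Q_{\mathcal I_2}$ is the second diagonal block of $Q$.

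\emph{Case 2: $\mathcal G$ is strongly connected and only node $i$ is pinned.} Let $z^\theta=(\theta,0,\ldots,0)$ for small $\theta>0$. Then $u^*(z^\theta)=\theta v$ for a fixed continuous function $v$, and $v(0)=\mathcal R^{-1}P(1,\ldots,1)^T\neq0$.

At the initial state $z^\theta$, agent $i$ can apply the control it would use at $z^{\theta'}$. No other agent measures the leader, so the resulting joint control is $u^\varepsilon(z^{\theta'})$. In the limit, the Nash inequality says that $\theta'\mapsto J_i(z^\theta;\theta'v)$ is minimal at $\theta'=\theta$. The total cost is minimal there too. Hence the derivative of their difference,
$$\sum_{j\neq i}J_j(z^\theta;\theta'v)=\theta'^2\sum_{j\neq i}J_j(0;v),$$
vanishes at $\theta'=\theta>0$. It follows that $J_j(0;v)=0$ for all $j\neq i$. Every input, including $u_i$, has a positive weight in one of these costs. Therefore $v=0$, a contradiction.
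\end{IEEEproof}

\begin{Rem}
For linear agents $\dot x_i=Ax_i+B_iu_i$ with each $(A,B_i)$ stabilizable, the linear quadratic regulator is admissible and attains $J^*$. For nonlinear agents, the hypothesis in (I) concerns a single optimal control problem. No solution of the coupled HJ equations is needed.
\end{Rem}

\section{Application to Linear Agents}\label{s7}
The relay protocol passes the whole error vector through the network. This is not needed if we only want to make a familiar protocol an equilibrium. Consider identical linear agents with the standard control (see, e.g., \cite{ZLD})
\begin{equation}\label{std}
\dot x_i=Ax_i+Bu_i,\qquad u_i=-c_iKe_i,\qquad c_i>0.
\end{equation}
We say that there is \emph{no fixed mode} if the matrices $A-\tau BK$, $\tau\in\mathbb C$, have no common eigenvalue. This is automatic when (\ref{std}) is admissible and $A$ has no eigenvalue with negative real part.

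\begin{Thm}\label{T5}
Let Assumption \ref{A1} and Condition (G) hold, and let there be no fixed mode. For almost every $c=(c_1,\ldots,c_N)$ for which (\ref{std}) is admissible, the following is true. For all weights and all $r>0$, the motion generated by (\ref{std}) is the outcome of a distributed Nash equilibrium on $Z_r$ with arbitrarily short memory.
\end{Thm}
\begin{IEEEproof}
By Lemma \ref{L1} and Theorem \ref{T2}, it suffices to verify (P3). For this it is enough that the closed loop, including the leader, is observable from each $x_j$, $j\in\mathcal I$. Let $\bar L$ be the matrix of order $N+1$ defined by $(\bar Lv)_0=0$ and
$$(\bar Lv)_i=c_i\Big(\sum_la_{il}(v_i-v_l)+b_i(v_i-v_0)\Big).$$
Then $X=[x_0,\ldots,x_N]$ satisfies $\dot X=AX-BKX\bar L^T$.

We claim that, for almost every $c$, no eigenvector $v$ of $\bar L$ vanishes at a follower. For the eigenvalue $0$, $v$ is constant. For an eigenvalue $\tau\neq0$, we have $v_0=0$ and $c_l(Mv)_l=\tau v_l$. Suppose the support $S$ of $v$ is a proper subset of $\mathcal I$. Some $j\notin S$ has a neighbor in $S$, which gives the nontrivial relation $\sum_{l\in S}a_{jl}v_l=0$. So $|S|\geq2$ and, after one entry is normalized to $1$, $v$ lies in an affine space of dimension $|S|-2$. The $|S|$ numbers $c_l=\tau v_l/(Mv)_l$, $l\in S$, are then values of fixed rational functions of $|S|-1$ variables. Such functions are algebraically dependent, so $c$ is a zero of a fixed nonzero polynomial. There are finitely many sets $S$, and the claim follows.

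By the Popov-Belevitch-Hautus test, $\one_j$ is therefore a cyclic vector of $\bar L^T$. Now let $AX-BKX\bar L^T=sX$ and $X\one_j=0$. Since there is no fixed mode, we can choose $\tau$ outside the spectrum of $\bar L$ such that $sI-A+\tau BK$ is nonsingular. The identity
$$(sI-A+\tau BK)X=BKX(\tau I-\bar L^T)$$
shows that $\ker X$ is invariant under $(\tau I-\bar L^T)^{-1}$, and hence under $\bar L^T$. It contains $\one_j$, so $X=0$. The same test now gives observability.
\end{IEEEproof}

For example, take four single integrators on a directed ring, pin two of them, and choose any weights. By Theorem \ref{T1}, no admissible local feedback is a Nash equilibrium. By Theorem \ref{T5}, the protocol $u_i=-c_ie_i$ becomes an equilibrium outcome for almost all positive gains once the pulse algorithm is attached. By Theorem \ref{T4}, other distributed equilibria come arbitrarily close to the centralized optimum.

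\section{Conclusion}
Exact distributed Nash equilibria have been constructed for nonlinear graphical games with their original performance indexes, under Assumption \ref{A1} and on compact sets of initial states. With strong connectivity and two pinned nodes, they approximate every admissible centralized feedback. Neither graph requirement can be dropped if the optimum is to be approached for all such agents.

The design uses the full model and a common clock. Its reactions are credible only up to $Ch$, and the pulses may have to be very high when $h$ is small. Input matrices that lose rank, as in the simulation of \cite{Zhang}, are not covered. With one pinned node and an unknown leader state, we have not settled the existence of equilibria that need not be near-optimal. Learning the residual (\ref{res}) from local data is also left open.

\appendix[Proof of Lemma \ref{L1}]
With the constants of Definition \ref{D1}, put
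$$\bar r=c(r)r+3,\qquad \bar c=c(\bar r)+1,\qquad \hat r=\bar c\,\bar r+1,\qquad \lambda=\tfrac13\min\{\lambda(r),\lambda(\bar r),\lambda(\hat r)\}.$$
Let $\mathcal B$ contain every component of every point of $Z_{\hat r+1}$, and let the clipping interval contain every entry of $e$ on $Z_{\hat r}$. Both protocols are then bounded by $C$ and $C_h$-Lipschitz. For small $h$, a nominal period from $Z_{\hat r}$ stays in $Z_{\hat r+1}$, so the projections are inactive.

\emph{Properties (P1) and (P3).} The static nominal control is Lipschitz in time. In a nominal relay period, $\xi=T_j^{(q)}\psi$ and $\|\psi\|\geq\underline g$, so all entries are read exactly. After $N-1$ rounds every table equals $e(0)$. Hence the nominal control is constant on each of the $N^2n$ slots, where it is a fixed linear function of $\delta(0)$. Afterwards it equals $\kappa(z)$. This gives (P1).

In round $N$, the $C_h$-Lipschitz reading rule recovers $e(0)$ from the path $x_j^\circ$ alone. Since $z$ is a linear function of $x_j(0)$ and $e(0)$, (P3) holds for the relay protocol.

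\emph{The flow of $\kappa$.} Use the coordinates $(x_0,\delta)$, and let $D$ denote differentiation with respect to $\delta$. For maps of the state, it is applied to their $\delta$ component. Write the closed loop of $\kappa$ as $\dot\delta=F(x_0,\delta)$, with flow $\Psi_t$. Differentiating (\ref{exp}) at $\delta=0$ bounds the transition matrix of the linearization along $Z_0$ by $Ce^{-3\lambda(t-s)}$. Along a trajectory from $Z_{\hat r}$, the Jacobian $DF$ differs from its value on $Z_0$ by at most $C\|\delta(t)\|$, which is integrable. Gronwall's inequality gives
\begin{equation}\label{a1}
\|D\Psi_t\|\leq Ce^{-3\lambda t}\quad\mbox{on }Z_{\hat r}.
\end{equation}

\emph{The period map.} The slots occupy time $O(h^2)$, and the state changes by $O(h)$ in a period. For both protocols, the variational equation therefore gives, on $Z_{\hat r}$,
\begin{equation}\label{a2}
D\Phi=I+hDF+O(h^2),\qquad D\Psi_h=I+hDF+O(h^2),\qquad \|D\ell_i\|\leq Ch.
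\end{equation}
The maps $\Phi$ and $\Psi_h$ agree on $Z_0$, so $\|\Phi z-\Psi_hz\|\leq Ch^2\|\delta\|$. For $z\in Z_{\bar r}$ and $z_k=\Phi^kz$, we claim that
\begin{equation}\label{a3}
\|z_k-\Psi_{kh}z\|\leq Che^{-2\lambda kh}\|\delta\|,\qquad \|\delta(z_k)\|\leq\bar c\,e^{-2\lambda kh}\|\delta\|.
\end{equation}
Assume the second bound for all $l<k$. Then $\Phi z_l$ and $\Psi_hz_l$ lie in $Z_{\hat r}$, and (\ref{a1}) gives
\begin{align*}
\|z_k-\Psi_{kh}z\|&\leq\sum_{l<k}\|\Psi_{(k-1-l)h}\Phi z_l-\Psi_{(k-1-l)h}\Psi_hz_l\|\\
&\leq Ch^2\sum_{l<k}e^{-3\lambda(k-1-l)h}e^{-2\lambda lh}\|\delta\|.
\end{align*}
This is the first bound for $k$. For small $h$, the second follows from it and (\ref{exp}), which proves the claim.

\emph{Property (P2).} Differentiating the second bound of (\ref{a3}) at $\delta=0$ shows that products of $k$ successive matrices $D\Phi$ along $Z_0$ have norm at most $\bar c\,e^{-2\lambda kh}$. By (\ref{a2}), $D\Phi(z_l)$ differs from its value on $Z_0$ by at most $C(he^{-2\lambda lh}+h^2)$. The discrete Gronwall inequality gives, for small $h$,
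$$\|D\Phi^k\|\leq Ce^{-(2\lambda-Ch)kh}\leq Ce^{-\lambda kh}\quad\mbox{on }Z_{\bar r}.$$
Together with $\|D\ell_i\|\leq Ch$, this shows that $W$ and $V_i$ are $C$-Lipschitz in $\delta$. They vanish on $Z_0$, where the nominal control is zero. On $Z_r$, (\ref{exp}) and (\ref{a3}) give $W\leq c(r)r+Ch\leq\bar r-2$.

\emph{The estimates (\ref{approx}).} Along both $z^\circ$ and $z^\kappa$, the error and the control are bounded by $Ce^{-\lambda t}\|\delta(0)\|$. Within a period, the error changes by at most $Che^{-\lambda t}\|\delta(0)\|$. So does $\kappa(z(t))$, because $\kappa$ is $C^2$ and vanishes on $Z_0$. By (\ref{a3}), the two states differ by at most $Che^{-\lambda t}\|\delta(0)\|$ at all times, and the two controls obey the same bound outside the slots. The slots fill a fraction $O(h)$ of each period. Integration of (\ref{cost}) now gives (\ref{approx}). \hfill$\blacksquare$

\end{document}
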